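# Provable Information Limits of the Softmax Bottleneck Under Latent Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Language-model output layers and two-tower contrastive models predict one view from another through a softmax of inner products in $\mathbb R^k$. Rank arguments show when such a model cannot be exact, but they do not bound its cross-entropy. We prove such bounds for arbitrary untied encoders of unrestricted norm. The views may be any measurable images of Gaussian latents, of any dimension, whose canonical correlations are at most $\rho<1$. Let $\lambda=\rho/\sqrt{1-\rho^2}$. We show that the model captures at most $O(\lambda^2k\log 2k)$ nats, which for fixed $\rho$ is optimal up to the logarithm. For fixed $k\ge2$ and large $\lambda$, the capacity has order $\lambda$, again up to one logarithm, whereas tied encoders are limited to order $\log\lambda$. The dimension bound extends to independent discrete factors with positive joint probabilities. It fails for general data with bounded canonical correlations.

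## 1 INTRODUCTION

Many learning systems embed a context $x$ and a target $x'$ separately and model their dependence by $\exp\langle f(x),f'(x')\rangle$. Examples include next-token prediction, multimodal contrastive learning, and mutual-information estimation with separable critics (Oord et al., 2018; Poole et al., 2019). However large the encoders are, the logits have rank at most $k$ up to biases. This restriction is called the softmax bottleneck (Yang et al., 2018).

Its cost in the training loss is much less understood. Small cross-entropy does not require accurate logits on unlikely pairs, and a coordinate of unlimited precision can store many factors. Rank and matrix-approximation arguments therefore leave a basic question open: *How much information can a $k$-dimensional softmax capture when nothing else about its encoders is restricted?*

We answer this for Gaussian latent models, up to one logarithm in each parameter separately. Our starting point is the analysis of nonlinear canonical correlation analysis (CCA) by Han, Matthes and Shen (2025). They move the optimization to the source space, whiten the encoders, and show that first-order Hermite coefficients govern the optimum. The softmax objective is not determined by covariances, so a single whitening does not suffice. We instead whiten under every posterior along a Gaussian interpolation. First-order Hermite coefficients then control how quickly the posterior volume of an embedding can shrink.

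The contributions are:

1. We reduce the problem to a normalized low-rank score on an isotropic Gaussian pair (Proposition 1).
2. We prove that capacity is linear in $k$ up to a logarithm, uniformly in the latent dimension and the encoder norms (Theorem 1).
3. We derive cross-entropy lower bounds for Gaussian and discrete factor models (Corollary 1).
4. We determine the exponent of the signal-to-noise ratio for every fixed $k\ge2$ (Theorem 2).

## 2 RELATED WORK

**The Softmax Bottleneck.** Yang et al. (2018) give the rank obstruction to exact representation. Globerson and Tishby (2003) and Ganea et al. (2019) characterize the best low-rank exponential model through maximum-entropy duality. Sign-rank methods constrain embeddings that must classify every pair correctly (Forster, 2002; Hatami et al., 2023; Weller et al., 2025). Conversely, sparse relations admit low-dimensional polynomial embeddings (Alon et al., 1985; Chanpuriya et al., 2020).

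Two elementary upper bounds on the captured information are available. The mutual information is one, but it grows with the latent dimension. If $\|f\|_\infty\|f'\|_\infty\le B$, rounding gives $O(k\log(2+B))$. To our knowledge, no bound free of both the latent dimension and $B$ was known for Gaussian pairs and untied encoders with $k\ge2$.

**Contrastive Learning and Nonlinear CCA.** Zimmermann et al. (2021) and Matthes et al. (2023) prove identifiability when the model can represent the true conditional. Baptista et al. (2025) treat low-rank Gaussian contrastive learning with linear encoders. Han et al. (2025) and Klindt et al. (2026) use Hermite expansions for quadratic objectives. Zou et al. (2026) prove a sharp Gaussian extremal inequality for coupling a distribution with itself. Self-couplings arise for tied encoders, and Theorem 2 shows that untied encoders obey a different law.

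## 3 INFORMATION CAPACITY OF LOW-DIMENSIONAL SOFTMAX MODELS

**Notations.** Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We write $\gamma$ for standard Gaussian measure and $\xi$ for an independent sample from it. The constants $c,C>0$ are absolute, and $C_k$ depends only on $k$.

### 3.1 Data Generating Process

**Assumption 1 (Gaussian Latent Pair).** The views are $x=g(s,\epsilon)$ and $x'=g'(s',\epsilon')$ for measurable $g,g'$. The pair $(s,s')\in\mathbb R^d\times\mathbb R^d$ is jointly Gaussian, with nondegenerate marginals and all canonical correlations at most $\rho\in(0,1)$. The pair and the two noises $\epsilon,\epsilon'$ are mutually independent.

The generators need not be injective, so the views may be discrete. The basic example is the *isotropic pair*
$$S\sim\gamma,\qquad S'=\rho S+\sqrt{1-\rho^2}\,\xi .$$
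We write $P_s$ for the law of $S'$ given $S=s$, and $\lambda=\rho/\sqrt{1-\rho^2}$.

### 3.2 Softmax Objective

**Assumption 2 (Encoder Classes).** The encoders $f,f'$ take values in $\mathbb R^k$ and are square-integrable. The scalar bias $b$ is integrable.

**Population Objective.** With $x^-$ an independent copy of $x'$, let
$$J(f,f',b)=\mathbb E\log\frac{\exp(\langle f(x),f'(x')\rangle+b(x'))}{\mathbb E_{x^-}\exp(\langle f(x),f'(x^-)\rangle+b(x^-))}\in[-\infty,\infty).$$
This is the InfoNCE objective with infinitely many negatives. On a finite vocabulary, $J$ equals the entropy of $x'$ minus the cross-entropy of the model. Thus $I(x;x')-J$ is the *excess cross-entropy* over the true conditional. Temperatures and normalized embeddings are special cases.

The *capacity* $\mathsf C(k,\rho)$ is the supremum of $J$ over all $d$, all data satisfying Assumption 1, and all models satisfying Assumption 2.

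### 3.3 Dependence on the Embedding Dimension

Put $n=k+2$. A *regular score* is a function
$$\ell(s,y)=\langle\theta(s),\phi(y)\rangle,\qquad \theta=(a,1,h),\quad\phi=(1,b,h'),$$
where $a,b$ are scalar, $h,h'$ are $\mathbb R^k$-valued, and all four are bounded. We also require that $\int e^{\ell(s,y)}\gamma(dy)=1$ for every $s$, and that $\phi(S')$ lies in each proper linear subspace of $\mathbb R^n$ with probability zero.

**Proposition 1 (Transport to the Source Space).** $\mathsf C(k,\rho)$ is the supremum of $\mathbb E\,\ell(S,S')$ over all $d$ and all regular scores.

*Proof sketch.* By Jensen's inequality, replacing the encoders by their conditional expectations given the latents cannot lower $J$. See Appendix B.1.

**Theorem 1 (Near-Linear Capacity).** For all $k\ge1$ and $\rho\in(0,1)$,
$$\frac k2\log(1+\lambda^2)\ \le\ \mathsf C(k,\rho)\ \le\ C\lambda^2k\log(2k).$$

*Proof sketch.* Reweighting $P_s$ moves the conditional mean of $\phi$ through an ellipsoid. The objective is bounded by the logarithm of the inverse relative volume of that ellipsoid. A first-order Hermite inequality for whitened features shows that this volume cannot collapse on average. Features that live on many scales are handled one layer at a time. See Appendix B.2.

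**Corollary 1 (Cross-Entropy Lower Bounds).**

1. **Gaussian factors.** If the views are injective Borel images of the isotropic pair in $\mathbb R^d$, every model has excess cross-entropy at least $\frac d2\log(1+\lambda^2)-C\lambda^2k\log(2k)$.
2. **Discrete factors.** Let $(x_i,x_i')$, $i\le d$, be independent pairs on finite alphabets, with every pair of letters having probability at least $p\in(0,1)$. Every model of the string $x'$ given the string $x$ has excess cross-entropy at least $\sum_iI(x_i;x_i')-Cp^{-4}k\log(2k)$.

The proof is in Appendix B.3. For a fixed dependent factor law, capturing any fixed fraction of the mutual information therefore requires $k=\Omega(d/\log d)$. Dimension $O(d)$ captures all of it, because the log density ratio is a sum of $d$ terms of bounded rank.

### 3.4 Dependence on the Correlation

**Theorem 2 (Capacity at High Correlation).** For all $k\ge2$ and $\lambda\ge2$,
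$$c\,k\lambda\ \le\ \mathsf C(k,\rho)\ \le\ C_k\,\lambda\log\lambda .$$
The lower bound needs only $d\le k\lceil\lambda\rceil$ latent coordinates.

*Proof sketch.* For the lower bound, partition $\mathbb R^m$ into cells of measure at most $e^{-m}$. One tower outputs the cell label and its square. The other predicts the label when its input is far from every boundary. A constant fraction of inputs qualify when $m\approx\lambda$.

For the upper bound, we construct $\exp(O(\lambda\log\lambda))$ coordinate systems such that nearly every posterior is sufficiently well conditioned in one of them. The volume argument is then applied in that system. See Appendix B.4.

## 4 ABLATION OF THE ASSUMPTIONS

**Tied and Scalar Encoders.** The following comparison uses standard couplings and is proved in Appendix B.5.

**Proposition 2 (Logarithmic Regimes).** Let the views be the isotropic pair. If $f=f'$, then $J\le\frac k2\log\frac1{1-\rho}$. If $k=1$, then $J\le\frac12\log(1+\lambda^2)$.

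Thus the condition $k\ge2$ in Theorem 2 is necessary. Moreover, a tied model needs dimension $\Omega(\lambda/\log\lambda)$ to match an untied model of dimension two.

**Latent Prior.** Canonical correlations alone do not bound the capacity. Let $x=(a_1,\dots,a_m)$ consist of independent uniform elements of $\{1,\dots,N\}$, and let $x'$ be a uniformly chosen entry of $x$. Since $\mathbb E[F(x')\mid x]=\frac1m\sum_iF(a_i)$, all nonlinear canonical correlations are at most $m^{-1/2}$.

The classical polynomial logit $-t\prod_i(x'-a_i)^2$ uses $k=2m$ dimensions. As $t\to\infty$, its objective converges to a value of at least $\log(N/m)$, which is unbounded in $N$.

## 5 CONCLUSION

Under Gaussian latent priors, the embedding dimension limits cross-entropy even when the encoders and their norms are unrestricted. The capacity is nearly linear in $k$ at fixed correlation, and nearly linear in $\lambda$ at fixed $k\ge2$.

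The two logarithmic gaps remain. Our constant $C_k$ grows exponentially, so we do not determine the joint order when $k$ and $\lambda$ both grow; we conjecture that it is $k\lambda$. The results concern the population softmax objective and do not cover InfoNCE with a fixed number of negatives.

# Supplementary Material

## A OVERVIEW AND CITED RESULTS

Appendix B contains the complete proofs. Besides the Gaussian Poincaré inequality and the bound $\mathbb P(|\xi|>\sqrt m+t)\le e^{-t^2/2}$ in $\mathbb R^m$, they use four published results.

**(T1)** For symmetric $n\times n$ matrices $A_i$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_i\xi_iA_i-\tfrac12\sum_iA_i^2\Big)\le n$$
(Tropp, 2012, by iterating Corollary 3.3 with Lemma 4.3).

**(T2)** If $(S,S_0)$ is an isotropic pair with correlation $t\in(0,1]$ and $F$ is bounded, then
$$\mathbb E\exp\big(t^{-2}\mathbb E[F(S)\mid S_0]\big)\le\big(\mathbb Ee^{F(S)}\big)^{1/t^2}.$$
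This is hypercontractivity (Nelson, 1973), applied to $1+F/p$ in $L^p$ with $p\to\infty$.

**(T3)** If $U$ is Borel and $\gamma(U)\le e^{-L}$ with $L\ge4$, then
$$\gamma\{s:B(s,r)\subset U\}\le e^{-r\sqrt L}\gamma(U),$$
where $B(s,r)$ is the open ball. Indeed, write $\gamma(U)=\mathbb P(\xi_1>a)$, so that $a\ge\sqrt L$. Gaussian isoperimetry (Borell, 1975) bounds the left side by $\mathbb P(\xi_1>a+r)\le e^{-ar}\gamma(U)$.

**(T4)** For scalar $f,f'\in L^2(\gamma)$, we have $\mathbb Ef(S)f'(S')\le\mathbb Ef_\uparrow(S_1)f'_\uparrow(S_1')$. Here $f_\uparrow,f'_\uparrow$ are nondecreasing functions of one Gaussian variable with the same laws as $f,f'$ (Borell, 1985).

## B PROOFS OF MAIN THEORETICAL RESULTS

### B.1 Proof of Proposition 1

Write
$$J=\mathbb E\langle f,f'\rangle+\mathbb Eb-\mathbb E\Lambda(f),\qquad\Lambda(v)=\log\mathbb Ee^{\langle v,f'\rangle+b}.$$
Replacing $(f',b)$ by a conditional expectation cannot increase $\Lambda$ at any point. Since $\Lambda$ is convex, replacing $f$ by a conditional expectation cannot increase $\mathbb E\Lambda(f)$.

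**1. Boundedness.** Condition on increasing finite σ-fields that generate $f$ and $(f',b)$, respectively. The first two terms of $J$ converge, so bounded models suffice.

**2. Isotropy.** In canonical coordinates, we may realize $s=S$ and $s_i'=(\rho_i/\rho)S_i'+\text{independent Gaussian noise}$, where $\rho_i\le\rho$ are the canonical correlations. Then $x-S-S'-x'$ is a Markov chain. Condition $f$ on $S$ and $(f',b)$ on $S'$. This preserves the first two terms and gives bounded functions $h,h',b$ of the latents.

**3. General position.** Append $k+1$ latent coordinates. Add to $(b,h')$ a small multiple of their hyperbolic tangents in the second view. The law of $(b,h')$ becomes absolutely continuous, while $J$ changes arbitrarily little. Setting $a=-\Lambda(h)$ gives a regular score with $J=\mathbb E\ell$.

Conversely, every regular score defines a model with $J=\mathbb E\ell$. ∎

### B.2 Proof of Theorem 1

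Fix a regular score. General position and compactness of the unit sphere give the following fact: for every probability measure $\pi\ll\gamma$ there is $c_\pi>0$ such that
$$\pi\big(|\langle a,\phi\rangle|\ge c_\pi\big)\ge\tfrac34\quad\text{for all unit }a\in\mathbb R^n.\tag{1}$$

**Lemma 1 (Volume bound).** Let $Z\in\mathbb R^n$ have conditional law $\mu_s$ given $S=s$. Suppose that

- $\mu_s$ is concentrated on $\{\int\eta\phi\,dP_s:0\le\eta\le3\}$;
- $\mu_s\le e^{L(s)}\nu$ for a fixed probability measure $\nu$ and a measurable $L\ge0$.

Then, with $\alpha=\|Z_1\|_2$,
$$\mathbb E\langle\theta(S),Z\rangle\le\alpha\|L(S)\|_2+C\sqrt\alpha .$$

*Proof.* Since $\phi_1=1$, we have $0\le Z_1\le3$, and $Z_1=0$ forces $Z=0$. We may therefore assume $\alpha>0$.

Define $\Pi_s(z)=z_1\exp(\langle\theta(s),z\rangle/z_1)$ and $\Pi_s(0)=0$. If $z=\int\eta\phi\,dP_t$, Jensen's inequality gives
$$\Pi_s(z)\le\int\eta\,e^{\ell(s,\cdot)}dP_t\le3\int e^{\ell(s,\cdot)}dP_t.$$
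Let $q$ be the density of the law of $Z$ with respect to $\nu$. Averaging over $z\sim\mu_t$ and $t\sim\gamma$ yields $\int\Pi_s\,q\,d\nu\le3$ for every $s$.

Put $W=3e^{L(S)}/(\alpha q(Z))$. The inequality $y\le\log W+e^y/W$ gives
$$\langle\theta(S),Z\rangle\le Z_1\log W+\Pi_S(Z)/W.$$
Because $e^{-L(s)}\mu_s\le\nu$, the last term has expectation at most $\alpha$. Also $\mathbb P(q(Z)<e^{-t})\le e^{-t}$, so $\|\log_+(1/q(Z))\|_2\le\sqrt2$. By Cauchy–Schwarz,
$$\mathbb E\langle\theta(S),Z\rangle\le\alpha\big(\|L(S)\|_2+\log(3/\alpha)+\sqrt2+1\big).$$
The claim follows because $\alpha\le3$. ∎

The next lemma is a level-one inequality in the spirit of Ben-Aroya et al. (2008).

**Lemma 2 (First-order Hermite weight).** Let $v:\mathbb R^d\to\mathbb R^n$ be bounded with $\mathbb E\,v(\xi)v(\xi)^\top=I$, and let $A_i=\mathbb E[\xi_ivv^\top]$. Then
$$\tfrac12\sum_i\|A_i\|_F^2\le\mathbb E\,|v|^2\log|v|^2 .$$

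*Proof.* Let $H=\sum_i\xi_iA_i-\frac12\sum_iA_i^2$. Whitening gives $\mathbb E\,v^\top Hv=\frac12\sum_i\|A_i\|_F^2$. Pointwise,
$$v^\top Hv\le|v|^2\log\operatorname{tr}e^H\le|v|^2\log|v|^2+\operatorname{tr}e^H-|v|^2.$$
Take expectations, using (T1) and $\mathbb E|v|^2=n$. ∎

The following determinant bound is a matrix analogue of reverse hypercontractivity (Borell, 1982). It uses a Brownian interpolation as in Eldan (2015).

**Lemma 3 (Posterior determinants).** Suppose $|v|\le1$ and $\int vv^\top d\gamma=\sigma I$ with $\sigma>0$. Let
$$\Sigma(s)=\int vv^\top dP_s,\qquad D(s)=\log\det\big(n\Sigma(s)^{-1}\big).$$
Then $D\ge0$ and $\|D(S)\|_2\le2(1+\lambda^2)\,n\log(n/\sigma)$.

*Proof.* For $0\le t<1$, set
$$\Sigma_t(z)=\mathbb E\,(vv^\top)(z+\sqrt{1-t}\,\xi),\qquad D_t(z)=\log\det\big(n\Sigma_t(z)^{-1}\big).$$
These functions are smooth, and $0\prec\Sigma_t\preceq I$, so $D_t\ge0$.

Fix $(t,z)$ and whiten: $\tilde v(\xi)=\Sigma_t^{-1/2}v(z+\sqrt{1-t}\,\xi)$. In an eigenbasis of $\Sigma_t$ with eigenvalues $\sigma_j$, we have $\mathbb E\tilde v_j^2=1$ and $\tilde v_j^2\le1/\sigma_j$. The log-sum inequality gives
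$$\mathbb E|\tilde v|^2\log|\tilde v|^2\le\sum_j\mathbb E\,\tilde v_j^2\log(n\tilde v_j^2)\le D_t(z).$$
Differentiating the Gaussian density gives $\Sigma_t^{-1/2}(\partial_i\Sigma_t)\Sigma_t^{-1/2}=(1-t)^{-1/2}\mathbb E[\xi_i\tilde v\tilde v^\top]$. Hence Lemma 2 implies
$$\tfrac12\sum_i\big\|\Sigma_t^{-1/2}(\partial_i\Sigma_t)\Sigma_t^{-1/2}\big\|_F^2\le\frac{D_t}{1-t}.\tag{2}$$

Let $\mathcal L=\partial_t+\frac12\sum_i\partial_i^2$. Since $\mathcal L\Sigma_t=0$, the left side of (2) equals $\mathcal LD_t$. Thus $\mathcal L((1-t)D_t)\le0$. For a Brownian motion $B_t$, the process $(1-t)D_t(B_t)$ is a nonnegative local supermartingale, and so a supermartingale. Since $D(s)=D_{\rho^2}(\rho s)$,
$$\mathbb ED(S)\le M:=(1+\lambda^2)\,n\log(n/\sigma).$$

By (2) and $(\operatorname{tr}A)^2\le n\|A\|_F^2$, we also have $|\nabla D|^2\le2n\lambda^2D$. The Poincaré inequality now gives $\mathbb ED^2\le M^2+2n\lambda^2M\le3M^2$, where we used $n\ge3$ and $\sigma\le1$. ∎

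Lemma 3 needs features that are both bounded and isotropic. The scatter estimator of Kent and Tyler (1991) supplies them.

**Lemma 4 (Bounded whitening).** For every measurable $r:\mathbb R^d\to(0,1]$ there is an invertible $A$ such that $w=(1+|A\phi|^2)^{-1/2}$ and $u=wA\phi$ satisfy
$$\int r\,uu^\top d\gamma=\frac{\int r\,d\gamma}{2n}\,I.$$

*Proof.* Let $\pi$ be the probability measure proportional to $r\gamma$. For $M\succ0$, let
$$F(M)=\int\log(1+\phi^\top M\phi)\,d\pi-\frac1{2n}\log\det M.$$
By (1), the integral is at least $\frac34\log(1+c_\pi^2\|M\|)$. Hence $F\to\infty$ when $\|M\|\to\infty$, and also when $\det M\to0$. A minimizer therefore exists, and it satisfies
$$\int\frac{\phi\phi^\top}{1+\phi^\top M\phi}\,d\pi=\frac{M^{-1}}{2n}.$$
Take $A=M^{1/2}$. ∎

**Lemma 5 (Weighted score bound).** Let $\delta\in(0,1]$, and let $\eta(s,y)\in[0,1]$ be measurable with $\mathbb E\eta(S,S')\le\delta$. Then
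$$\mathbb E[(\eta+\delta)\ell]\le C\delta^{1/8}(1+\lambda^2)\,n\log n .$$

*Proof.* Start with $r_0=1$. Apply Lemma 4 to $r_j$ to obtain $A_j,w_j,u_j$, and put $r_{j+1}=r_j(1-w_j)>0$. Since $|u_j|^2=1-w_j^2$, we have $\frac12|u_j|^2\le1-w_j\le|u_j|^2$. Taking traces in Lemma 4 gives
$$4^{-j}\le\int r_j\,d\gamma\le2^{-j}.$$
In particular, $\sum_jr_jw_j=1$ almost everywhere.

Fix $j$. Let $\zeta$ be an independent uniform point of the unit ball $\mathbb B\subset\mathbb R^n$, and define
$$Z=\int\big(\eta(S,\cdot)+\delta+\delta\langle\zeta,u_j\rangle\big)\,r_jw_j\,\phi\;dP_S .$$
The coefficient of $\phi$ lies in $[0,3]$. Given $S=s$, the vector $A_jZ$ lies in $3\mathbb B$ and is uniform on a translate of $\delta\Sigma(s)\mathbb B$, where $\Sigma(s)=\int r_ju_ju_j^\top dP_s$.

Thus Lemma 1 applies with $\nu$ uniform on $3A_j^{-1}\mathbb B$ and
$$L(s)=n\log(3/\delta)-\log\det\Sigma(s)\le n\log(1/\delta)+D(s).$$
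Lemma 3, with $v=\sqrt{r_j}\,u_j$ and $\sigma\ge4^{-j}/(2n)$, gives
$$\|L(S)\|_2\le C(1+\lambda^2)\,n\big(\log n+j+\log(1/\delta)\big).$$
Moreover, $\mathbb EZ_1^2\le3\mathbb EZ_1\le6\min(\delta,2^{-j})$, so $\alpha\le\sqrt6\,(\delta2^{-j})^{1/4}$.

Since $\mathbb E\zeta=0$, we have $\mathbb E\langle\theta(S),Z\rangle=\mathbb E[(\eta+\delta)r_jw_j\ell]$. Summing the bounds of Lemma 1 over $j$ proves the claim. The sum and the expectation can be exchanged because $\ell$ is bounded. ∎

*Proof of Theorem 1.*

**1. Lower bound.** Take the isotropic pair with $d=k$, and set $f(s)=\rho s/(1-\rho^2)$, $f'(y)=y$ and $b(y)=-\lambda^2|y|^2/2$. This model is exact, so $J=I(S;S')=\frac k2\log(1+\lambda^2)$.

**2. Upper bound for $\lambda\ge1$.** Apply Lemma 5 with $\eta=0$ and $\delta=1$, and then Proposition 1.

**3. Upper bound for $\lambda<1$.** Put $\rho_0=2^{-1/2}$ and $t=\rho/\rho_0$. Realize a Markov chain $S-S_0-S'$ of isotropic pairs with correlations $t$ and $\rho_0$. Let $m(y)=\log\int e^{\ell(s,y)}\gamma(ds)$. Jensen's inequality gives $\mathbb Em(S')\le0$. Define
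$$\ell_0(s_0,y)=t^{-2}\big(\mathbb E[\ell(S,y)\mid S_0=s_0]-m(y)\big).$$
This is a $k$-dimensional inner product plus a function of each argument. By (T2), $\iint e^{\ell_0}d\gamma\,d\gamma\le1$, so its log-normalizers have nonpositive mean. Therefore
$$\mathsf C(k,\rho_0)\ge\mathbb E\ell_0(S_0,S')\ge t^{-2}\,\mathbb E\ell(S,S').$$
Since $t^2\le2\lambda^2$, Step 2 applied at $\rho_0$ finishes the proof. ∎

### B.3 Proof of Corollary 1

Part 1 follows from Theorem 1 because injective Borel maps preserve mutual information. For Part 2, it suffices to generate each factor exactly from a scalar Gaussian pair with $1-\rho=p^4$, since then $\lambda^2\le p^{-4}$.

Let the factor have law $\pi$ on $m\le1/p$ pairs of letters. Given a probability vector $w$ on these pairs, divide $\mathbb R$ into consecutive intervals with Gaussian masses $w_1,\dots,w_m$, each labeled by its pair. Let $F(w)$ be the joint law of the first letter of the label of $S$ and the second letter of the label of $S'$. The map $F$ is continuous.

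The variables $(S+S')/2$ and $(S-S')/2$ are independent. Conditioning on the second shows that a fixed threshold separates $S$ from $S'$ with probability at most $\sqrt{1-\rho}=p^2$. The two labels thus differ with probability at most $mp^2\le p$, which gives $\|F(w)-w\|_\infty\le p$.

Consequently $w\mapsto\pi+w-F(w)$ maps the simplex into itself. Brouwer's theorem gives a fixed point, at which $F(w)=\pi$. ∎

### B.4 Proof of Theorem 2

#### Lower bound

For $2\le\lambda<120$, use Theorem 1. Otherwise put
$$m=\lceil\lambda\rceil,\qquad r=\sqrt m/10,\qquad\tau=6\sqrt m/\lambda\le r/2,\qquad N=30^m.$$

**Step 1: a padded partition.** We use ball carving (Charikar et al., 1998). Draw $N$ independent uniform centers from $B(0,3\sqrt m)\subset\mathbb R^m$. Let $j(y)$ be the index of the first center within distance $r$ of $y$, and let $j(y)=0$ if there is none. Each cell with a nonzero label lies in a ball of radius $r$, so its Gaussian measure is at most $(er^2/m)^{m/2}\le e^{-m}$.

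Call $s$ *interior* if $j$ is constant and nonzero on $B(\rho s,\tau)$. Suppose $|s|\le2\sqrt m$, which holds with probability at least $3/4$. Then $B(\rho s,r+\tau)$ receives a center with probability at least $1/2$. The first such center lies in $B(\rho s,r-\tau)$ with probability
$$\Big(\frac{r-\tau}{r+\tau}\Big)^m\ge e^{-3m\tau/r}\ge e^{-182},$$
and in that case $s$ is interior. We may therefore fix centers for which the interior points have measure at least an absolute constant $c_0>0$.

**Step 2: the encoders.** Take $b=0$ and $f'(y)=(j(y),j(y)^2)$. Let $f(s)=m\,(2j(\rho s),-1)$ for interior $s$, and $f(s)=0$ otherwise. Non-interior points contribute zero to $J$.

For interior $s$, the logit equals $-m(j(y)-j(\rho s))^2$ up to a function of $s$, which cancels in $J$. The normalizer of this logit is at most $2e^{-m}$. Since $\sqrt{1-\rho^2}\le1/\lambda$, its mean under $P_s$ is at least
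$$-mN^2\,\mathbb P(|\xi|\ge6\sqrt m)\ge-m\,900^me^{-25m/2}\ge-1.$$
Hence $J\ge c_0(m-1-\log2)$. The objective adds over independent blocks, so $\lfloor k/2\rfloor$ blocks give $J\ge ck\lambda$.

#### Upper bound

In this part, implicit constants depend on $k$. By Theorem 1 we may assume that $\lambda$ exceeds such a constant. Fix a regular score with $\mathbb E\ell\ge0$, and set
$$R=\lambda\log\lambda,\qquad\tau=\sqrt R/\lambda,\qquad\delta=\lambda^{-16},\qquad U^\circ=\{s:B(s,\tau/2)\subset U\}.$$

We use two facts. First, $\int(dP_t/dP_s)^2dP_s=e^{\lambda^2|s-t|^2}$. By Cauchy–Schwarz, every event $E$ satisfies
$$P_t(E)^2\le e^RP_s(E)\qquad\text{whenever }|s-t|\le\tau.\tag{3}$$

Second, say that a family of sets has *multiplicity* $M$ if no point lies in more than $M$ of its members. Since $\tau\sqrt R=\log\lambda$, (T3) implies:

> **(E)** For every constant $K$ there is an integer $L=O(R)$ with the following property. Every countable family of Borel sets with multiplicity $\lambda^K$, each of measure at most $2^{-L}$, satisfies $\sum_U\gamma(U^\circ)\le\delta$.

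**Step 1: frames.** An *$i$-frame* is an invertible lower-triangular $i\times i$ matrix $A$ with $A_{11}=1$. Write $\psi=A(\phi_1,\dots,\phi_i)^\top$, so that $|\psi|\ge1$, and let $u=\psi/|\psi|$. The frame *$\kappa$-fits* $s$ if
$$P_s(|\psi|>2^i)\le i\delta\qquad\text{and}\qquad P_s(|\langle a,u\rangle|\ge\kappa)\ge\kappa\ \text{ for all unit }a.\tag{4}$$

We claim that for each $i\le n$ there are a constant $K_i\ge1$ and a countable family of pairs $(A,U)$, with $U$ open, such that:

- the $i$-frame $A$ $e^{-K_iR}$-fits every point of $U$;
- the sets $U$ have multiplicity $\lambda^{K_i}$;
- the sets $U^\circ$ cover measure at least $1-i\delta$.

For $i=1$, take $A=(1)$ and $U=\mathbb R^d$. Steps 2–4 pass from $i$ to $i+1$. The coordinate-by-coordinate selection resembles that of Beimel et al. (2019).

**Step 2: choosing a scale.** Fix a pair $(A,U)$. Put $\kappa=e^{-K_iR}\le\delta$, $p=e^{-R}\kappa^2/9$ and $v=\phi_{i+1}/|\psi|$. Define
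$$\sigma(s)=\inf\big\{q>0:\ P_s(|v-\langle\beta,u\rangle|\ge q)<p\text{ for some }\beta\in\mathbb R^i\big\}.$$
This function is finite because $v$ is bounded. It is upper semicontinuous because $s\mapsto P_s(E)$ is continuous. It is positive by (1), since $\psi$ is bounded and $|\psi|(v-\langle\beta,u\rangle)$ is a linear form in $\phi$ with one coefficient equal to $1$.

Take $L$ from (E) with $K=K_i$. Choose quantiles
$$0=q_0<q_1\le\dots\le q_{2^L-1}<q_{2^L}=\infty$$
such that $\gamma(q_{j-1}<\sigma<q_j)\le2^{-L}$ for all $j$. For $0<j<2^L$, let $2^h$ be the largest power of two dividing $j$, and set $I_j=(q_{j-2^h},q_{j+2^h})$. Intervals with the same $h$ are disjoint, so the $I_j$ have multiplicity $L$.

Call $s\in U^\circ$ *good* if the convex hull of $\sigma(B(s,\tau/2))$ contains some $q_j$. Every other point of $U^\circ$ belongs to one of the sets $(U\cap\{q_{j-1}<\sigma<q_j\})^\circ$. By (E), these sets have total measure at most $\delta$, summed over all pairs $(A,U)$.

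For a good $s$, choose such a $j$ with $h$ maximal, and write $q=q_j$. The hull contains neither endpoint of $I_j$, so $\sigma(B(s,\tau/2))\subset I_j$. The ball contains points $s_1,s_2$ with $\sigma(s_1)\le q\le\sigma(s_2)$. By the definition of $\sigma$ and (3), there is a $\beta$ such that every $t\in B(s,\tau/2)$ satisfies
$$P_t(|v-\langle\beta,u\rangle|\ge2q)\le\kappa/3,\tag{5}$$
$$P_t(|v-\langle\beta',u\rangle|\ge q/2)\ge e^{-R}p^2\quad\text{for all }\beta'.\tag{6}$$

**Step 3: the new sets.** Round $\beta$ to a nearest point $\hat\beta\in(q/\kappa)\mathbb Z^i$. Let $U_{j,\hat\beta}\subset U$ be the union of the balls $B(s,\tau/2)$ over all good $s$ assigned $(j,\hat\beta)$. Each good point lies in some $U_{j,\hat\beta}^\circ$, which proves the covering claim.

A point $t$ can occur with at most $L$ indices $j$, since $\sigma(t)\in I_j$. Fix $j$, and suppose that $\beta_1$ and $\beta_2$ both satisfy (5) at $t$. By (4), with positive $P_t$-probability both residuals are below $2q$ and $|\langle\beta_1-\beta_2,u\rangle|\ge\kappa|\beta_1-\beta_2|$. Thus $|\beta_1-\beta_2|\le4q/\kappa$, and only $O(1)$ lattice points $\hat\beta$ can occur. The new multiplicity is $O(L\lambda^{K_i})=\lambda^{O(1)}$.

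**Step 4: the new frames.** For the set $U_{j,\hat\beta}$, let
$$\Delta=3nq/\kappa,\qquad\omega=(v-\langle\hat\beta,u\rangle)/\Delta.$$
Append to $\psi$ the coordinate $\omega|\psi|=(\phi_{i+1}-\langle\hat\beta,\psi\rangle)/\Delta$. This defines an $(i+1)$-frame, whose unit vector is $u'=(u,\omega)/\sqrt{1+\omega^2}$.

Fix $t\in U_{j,\hat\beta}$. By (5), $P_t(|\omega|>1)\le\kappa/3\le\delta$. This gives the first condition in (4). For the second, take a unit vector $(a,a')\in\mathbb R^i\times\mathbb R$ and put $y=|\langle a,u\rangle+a'\omega|$.

- Suppose $|a'|\le\kappa/4$. With probability at least $2\kappa/3$, we have both $|\langle a,u\rangle|\ge\kappa/2$ and $|\omega|\le1$. On this event $|\langle(a,a'),u'\rangle|\ge\kappa/6$.
- Suppose $|a'|>\kappa/4$. Apply (6) with $\beta'=\hat\beta-\Delta a/a'$. With probability at least $e^{-R}p^2$, we get $y\ge\kappa^2/(24n)$. Since $\sqrt{1+\omega^2}\le5(1+y)/\kappa$, on this event $|\langle(a,a'),u'\rangle|\ge\kappa^3/(240n)$.

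All these lower bounds are $e^{-O(R)}$. A sufficiently large constant $K_{i+1}$ completes the induction.

**Step 5: the volume bound.** At stage $n$, take $L$ from (E) with $K=K_n$, and discard the pairs with $\gamma(U)\le2^{-L}$. At most $N=\lambda^{K_n}2^L=e^{O(R)}$ pairs remain, and their sets cover measure at least $1-(n+1)\delta$.

For a covered point $s$, let $A$ be the frame of the first remaining set that contains it, and put
$$w=\min(1,2^n/|A\phi|),\qquad\bar u=2^{-n}wA\phi.$$
Then $2^{-n}\le|\bar u|\le1$. By (4), $\Sigma(s)=\int\bar u\bar u^\top dP_s\succeq4^{-n}e^{-3K_nR}I$. For an uncovered point, put $w=0$ and $\bar u=0$. With $\zeta$ uniform on $\mathbb B$, define
$$Z=\int(1+\langle\zeta,\bar u\rangle)\,w\,\phi\;dP_S.$$

For covered $s$, the vector $2^{-n}AZ$ lies in $2\mathbb B$ and is uniform on a translate of $\Sigma(s)\mathbb B$. Let $\nu$ be the equal mixture of the point mass at $0$ and the uniform laws on the at most $N$ ellipsoids $2^{n+1}A^{-1}\mathbb B$. Then $\mu_s\le e^{O(R)}\nu$ for every $s$, and Lemma 1 gives $\mathbb E[w\ell]=O(R)$.

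Finally, $\eta=1-w$ has mean at most $\delta'=(2n+1)\delta$. Since $\mathbb E\ell\ge0$, Lemma 5 gives
$$\mathbb E[\eta\ell]\le\mathbb E[(\eta+\delta')\ell]=O(\delta^{1/8}\lambda^2)=O(1).$$
Adding the two bounds yields $\mathbb E\ell=O(\lambda\log\lambda)$. ∎

### B.5 Proof of Proposition 2

Assume $J>-\infty$, and let $\ell$ be the normalized logit. Let $Q$ be any coupling of $\gamma$ with itself, and let $I(Q)$ be its mutual information. The Gibbs variational inequality gives $\mathbb E_Q\ell\le I(Q)$. The bias and the normalizer depend on one argument each, so
$$J\le I(Q)\qquad\text{whenever}\qquad\mathbb E_Q\langle f,f'\rangle\ge\mathbb E\langle f(S),f'(S')\rangle .$$

**1. Tied encoders.** Centering does not affect the condition above. So take $f$ centered, and let $\tilde f$ be its whitening on the range of its covariance. Mehler's expansion gives $\mathbb E\langle f(S),f(S')\rangle\le\rho\,\mathbb E|f|^2$.

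Put $W=\sqrt\rho\,\tilde f(S)+\sqrt{1-\rho}\,\xi$. Let $Q$ be the law of two conditionally independent draws of $S$ given $W$, the posterior-sampling coupling used by Blau and Michaeli (2019). Projecting $f$ onto the linear functions of $W$ gives
$$\mathbb E_Q\langle f,f\rangle=\mathbb E\big|\mathbb E[f\mid W]\big|^2\ge\rho\,\mathbb E|f|^2 .$$
The Gaussian channel bound gives $I(Q)\le I(S;W)\le\frac k2\log\frac1{1-\rho}$.

**2. Scalar encoders.** Draw $(S_1,S_1')$. Then independently draw one point from $\gamma$ conditioned on $f=f_\uparrow(S_1)$, and one from $\gamma$ conditioned on $f'=f'_\uparrow(S_1')$. The resulting coupling $Q$ satisfies the condition above by (T4). Data processing gives $I(Q)\le I(S_1;S_1')=\frac12\log(1+\lambda^2)$. ∎
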